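# Minimax Inference on Vector Bundles: Exactly When Is Parallel Transport Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

To estimate a vector field on a curved space, one must bring noisy vectors from different fibres into a common one. A recent mean-squared-error identity compares parallel transport with one fixed alternative on one fixed field, and finds that transport can lose at low curvature. We compare transport with all estimators, over all Lipschitz fields, on any Riemannian vector bundle with a metric connection and at every sample size. Three lengths decide the outcome: the statistical bandwidth $h$, a radius $h^\star$ defined by the holonomy of geodesic triangles, and the largest norm $H$ that a 1-Lipschitz field can have at the target point. Weighted geodesic transport is exactly minimax, for the vector and all its components and for every design of bandwidth $h$, if and only if $\min(h,H)\le h^\star$. In that case we give the weights and the minimax risk in closed form. On round spheres the condition always holds, so no other identification improves on transport at any curvature. Among simply connected compact symmetric spaces, it holds for all $h$ precisely in rank one. It can fail on a torus of revolution. Finally, transport never exceeds the minimax risk for the whole vector by more than a factor equal to the rank of the bundle, and this factor is sharp.

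## 1 Introduction

Is parallel transport the best way to combine vectors attached to different points of a curved space? Anonymous (2026) posed this as a question about risk. Their Theorem 4 gives the exact difference in mean squared error (MSE) between two unweighted averages, one using transport and one using a reference identification of the fibres. Their Corollary 1 shows that, for a radially parallel field on $TS^2$, ambient projection wins below a curvature threshold, which is computed to leading order.

That comparison fixes the competitor, the weights and the field. It does not identify the best rule or give a lower bound on the risk. Here the competitor and the weights are arbitrary, and the field ranges over a Lipschitz class.

Two effects must be separated. A reference can rescale an observation, and it can change the observation's direction relative to transport. Rescaling is also available to a weighted transport average, and we show that it accounts for the whole low-curvature advantage of ambient projection. Changing directions can lower the worst-case risk only when holonomy is large at the scale of the averaging window.

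**Motivation.** Anyone who smooths a wind field chooses both an identification and a kernel, and does so without knowing the field. A minimax theorem tells them when the search for a better identification can stop.

**Contributions.** **(1) Exact risk.** When $\min(h,H)\le h^\star$, an explicit transport rule is minimax among all estimators. An MSE identity with only nonnegative terms shows that every other linear rule is strictly worse (Thm. 1). **(2) Exact crossover.** The condition is also necessary (Thm. 2). Neither direction uses an expansion in curvature, radius or sample size. **(3) Geometry.** We compute $h^\star$ and decide whether $H=h^\star$ on hyperbolic spaces and on all simply connected compact symmetric spaces. We also show that transport can lose on the torus used by Anonymous (2026) (Thm. 3). **(4) The price of transport.** With no assumption on curvature or injectivity radius, the worst ratio of the best transport risk to the minimax risk is exactly the rank of the bundle (Thm. 4).

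**Organization.** Section 2 gives the model, Sections 3 and 4 state the results, and Section 5 discusses related work. Appendix A contains three lemmas, and Appendices B and C contain the proofs.

## 2 Setup and worst-case risk

**Geometry.** Let $\mathcal M$ be a connected, complete Riemannian manifold without boundary. Let $\mathcal E\to\mathcal M$ be a smooth rank-$r$ bundle with a fibre metric, a compatible connection $\nabla$ and curvature $F^\nabla$. Fix an anchor $b_0$, and put $\rho(b)=d_{\mathcal M}(b_0,b)$ and $B_t=\{\rho<t\}$. Transport along a path $\gamma$ is $P_\gamma$. The isometry $P_b:\mathcal E_{b_0}\to\mathcal E_b$ is transport along a minimizing geodesic, chosen arbitrarily if there are several. On an oriented rank-two bundle, $J$ denotes the quarter-turn, which is parallel.

**Fields.** For a section $V$, let $\operatorname{Lip}(V)$ be the least $L$ such that
$$|V(b)-P_\gamma V(b')|\le L\operatorname{len}(\gamma)$$
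for every piecewise smooth path $\gamma$ from $b'$ to $b$. As for functions, it suffices to test minimizing geodesics. Equivalently, $V$ is locally Lipschitz and $|\nabla_uV|\le L|u|$ almost everywhere. Put $\mathcal F_L=\{V:\operatorname{Lip}(V)\le L\}$, where $L>0$.

**Observations.** A *design* consists of a noise level $\sigma>0$ and points $b_1,\dots,b_n$, possibly repeated and not all equal to $b_0$. Write $\rho_i=\rho(b_i)$ and $P_i=P_{b_i}$. We observe
$$y_i=V(b_i)+\varepsilon_i ,$$
where $(\varepsilon_i)_i$ has mean zero and covariance $\sigma^2I$ on $\bigoplus_i\mathcal E_{b_i}$. For random locations, the results apply conditionally on the locations.

**Risk.** Let $Q$ be the orthogonal projection onto a subspace $N\subseteq\mathcal E_{b_0}$ of dimension $k\ge1$. The main case is the whole vector, $N=\mathcal E_{b_0}$. For an $N$-valued estimator, set
$$\mathcal R(\hat v)=\sup\ \mathbb E\,|\hat v-QV(b_0)|^2 .$$
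The supremum is over all pairs of a field $V\in\mathcal F_L$ and a noise law as above.

A *linear rule* is $\hat v_W=\sum_iW_iy_i$, with arbitrary linear maps $W_i:\mathcal E_{b_i}\to N$. This includes every reference identification with every choice of weights. A *transport rule* has $W_i=w_iQP_i^{-1}$ with real $w_i$.

Let $\mathcal R^*$, $\mathcal R_{\rm lin}$ and $\mathcal R_{\rm tr}$ be the infima of $\mathcal R$ over all measurable estimators, linear rules and transport rules. Let $\mathcal R^*_G$ be the minimax risk over all estimators when the noise is known to be Gaussian. Then
$$\mathcal R_G^*\le\mathcal R^*\le\mathcal R_{\rm lin}\le\mathcal R_{\rm tr}.$$
The MSE of a linear rule is the same under every admitted noise law.

**Three lengths.** The *bandwidth* $h$ is the unique solution of
$$L^2\sum_i\rho_i(h-\rho_i)_+=k\sigma^2. \tag{1}$$
The *height* of the bundle at the anchor is
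$$H=\sup\{|V(b_0)|:V\in\mathcal F_1\}.$$
For the third length, take minimizing geodesics $\gamma$ from $b_0$ to $b$, $\gamma'$ from $b_0$ to $b'$, and $\eta$ from $b'$ to $b$. The case $b=b'$ is allowed. This triangle has holonomy $\operatorname{Hol}=P_\gamma^{-1}P_\eta P_{\gamma'}$. The *holonomy radius* $h^\star$ is the supremum of the $t\ge0$ such that every such triangle satisfies
$$(t-\rho(b))_+\,(t-\rho(b'))_+\,\|\operatorname{Hol}-I\|_{\rm op}^2\ \le\ d_{\mathcal M}(b,b')^2-(\rho(b)-\rho(b'))^2. \tag{2}$$
Both $H$ and $h^\star$ are gauge invariant and independent of the design. Lemma 1 and Proposition 2 below give $0<h^\star\le H\le\infty$.

## 3 Exact minimax risk and the holonomy crossover

Set
$$t=\min(h,H),\qquad f_i=(t-\rho_i)_+,\qquad S=\sum_if_i^2,$$
and define
$$\hat v_t=\sum_iw_i\,QP_i^{-1}y_i,\qquad w_i=\frac{L^2tf_i}{k\sigma^2+L^2S},\qquad \Psi=\frac{L^2t^2}{1+L^2S/(k\sigma^2)}. \tag{3}$$
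If $h\le H$, the weights sum to one and $\hat v_t$ is the transported average with a triangular kernel. If $h>H$, the window stops at radius $H$ and the average is shrunk towards zero.

**Theorem 1 (Exact risk and MSE identity).** *For every design and every $N$, we have $\mathcal R(\hat v_t)\le\Psi$. If $\min(h,H)\le h^\star$, then*
$$\mathcal R^*=\mathcal R_{\rm lin}=\mathcal R_{\rm tr}=\mathcal R(\hat v_t)=\Psi,\qquad \mathcal R^*_G\ge\tfrac45\Psi .$$
*In this case, for an orthonormal basis $\xi_1,\dots,\xi_k$ of $N$, the fields $V_j(b)=L(t-\rho(b))_+P_b\xi_j$ belong to $\mathcal F_L$. Every linear rule satisfies*
$$\frac1k\sum_{j=1}^k\operatorname{MSE}_{V_j}(\hat v_W)-\mathcal R(\hat v_t)=\sigma^2\sum_i\|\Delta_i\|_F^2+\frac{L^2}{k}\Big\|\sum_if_i\Delta_iQ\Big\|_F^2, \tag{4}$$
*where $\Delta_i=W_iP_i-w_iQ$. In particular, $\hat v_t$ is the only minimax linear rule.*

The geometric condition cannot be weakened on any bundle.

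**Theorem 2 (Converse).** *Fix $L,h>0$ with $\min(h,H)>h^\star$. Then there are a line $N$ and a design of bandwidth $h$ for which $\mathcal R_{\rm lin}<\mathcal R_{\rm tr}$. If $\mathcal E$ is oriented of rank two, there is also such a design for $N=\mathcal E_{b_0}$.*

Say that *transport is optimal at bandwidth $h$* if $\mathcal R_{\rm tr}=\mathcal R^*$ for every $N$ and every design of bandwidth $h$. The two theorems give the following dichotomy.

**Corollary 1 (Exact crossover).** *If $H=h^\star$, transport is optimal at every bandwidth. If $H>h^\star$, transport is optimal at bandwidth $h$ if and only if $h\le h^\star$. On an oriented rank-two bundle, both statements remain true when only the whole vector is estimated.*

For finite $h^\star$, the condition $h\le h^\star$ reads $L^2\sum_i\rho_i(h^\star-\rho_i)_+\ge k\sigma^2$. Suppose the locations are i.i.d. from a law that charges $\{0<\rho<h^\star\}$. Then this condition holds almost surely for all large $n$, so on every bundle transport becomes exactly minimax after finitely many observations.

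**The low-curvature crossover comes from the weights.** In the model of Anonymous (2026), the $b_i$ are i.i.d., $V(b)=P_bv^\star$, and $\hat v_{\rm prod}=\frac1n\sum_i\tau_{b_0\leftarrow b_i}y_i$ for a bounded reference $\tau$. Split $\Phi(b)=\tau_{b_0\leftarrow b}P_b$ as $\varphi(b)I+\Phi^\circ(b)$ with $\operatorname{tr}\Phi^\circ=0$. The scalar part defines a transport rule $\hat v_\varphi=\frac1n\sum_i\varphi(b_i)P_i^{-1}y_i$.

**Proposition 1 (Reweighted transport dominates the reference).** *Fix $|v^\star|$ and average the direction of $v^\star$ over an orthonormal basis. Then*
$$\operatorname{MSE}(\hat v_{\rm prod})-\operatorname{MSE}(\hat v_\varphi)=\frac{\sigma^2}{n}\mathbb E\|\Phi^\circ\|_F^2+\frac{|v^\star|^2}{r}\,\mathbb E\Big\|\frac1n\sum_i\Phi^\circ(b_i)\Big\|_F^2 .$$
*For ambient projection on a two-sphere of curvature $\kappa$, with a rotationally symmetric base law that does not charge the antipode, no averaging is needed. The difference is then $\beta(2\sigma^2+|v^\star|^2)/(4n)$ for every $v^\star$, where $\beta=\mathbb E(1-\cos(\sqrt\kappa\rho))^2$.*

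Thus, unless all observations lie at the anchor, a transport rule strictly beats ambient projection at every curvature, even in that model.

## 4 When is transport optimal? Curvature, symmetry, and rank

Table 1 lists the regimes. This section locates them geometrically.

*Table 1: Regimes.*

| Regime | Condition | Conclusion |
|---|---|---|
| Local | $h\le h^\star$ | the triangular transport average is minimax |
| Saturated | $h>h^\star=H$ | a shrunken transport average of radius $H$ is minimax |
| Holonomy dominated | $\min(h,H)>h^\star$ | for some design and target, a linear rule beats every transport rule |

**Curvature bounds the holonomy radius.** Let $\operatorname{sn}_K$ solve $y''+Ky=0$ with $y(0)=0$ and $y'(0)=1$. For $\kappa>0$ define
$$T_K(s)=\frac{\int_0^s\operatorname{sn}_K}{\operatorname{sn}_K(s)},\qquad \Lambda(K,\kappa)=\inf_s\Big\{s+\frac1{\kappa T_K(s)}\Big\}.$$
Here $s>0$, and also $s<\pi/\sqrt K$ when $K>0$. In the latter case $\Lambda\le\pi/\sqrt K$. We have $T_1(s)=\tan(s/2)$, $T_0(s)=s/2$ and $T_{-1}(s)=\tanh(s/2)$. Elementary minimization and scaling give
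$$\Lambda(\kappa,\kappa)=\frac{1+\pi/2}{\sqrt\kappa},\qquad \Lambda(0,\kappa)=\sqrt{\frac8\kappa},\qquad \Lambda(-\kappa,\kappa)=\frac{\sqrt3+\log(2+\sqrt3)}{\sqrt\kappa}.$$

**Proposition 2 (Sharp comparison).**

*(i) Let $0<\ell\le\operatorname{inj}(b_0)$. Suppose that on $B_\ell$ the sectional curvature is at most $K$, and $\|F^\nabla(X,Y)\|_{\rm op}\le\kappa$ for orthonormal $X,Y$. Then $h^\star\ge\min\{\ell,\Lambda(K,\kappa)\}$.*

*(ii) Let $\mathcal M$ be a simply connected surface of constant curvature $K$. Let $\mathcal E$ be oriented of rank two, with $F^\nabla(X,Y)=\pm\kappa J$ for orthonormal $X,Y$. Then $H=h^\star=\Lambda(K,\kappa)$.*

**Spaces with and without a crossover.**

**Theorem 3 (Tangent bundles).** *Let $\mathcal E=T\mathcal M$ with the Levi-Civita connection.*

*(i) Let $\mathcal M$ be a simply connected compact symmetric space with maximal sectional curvature $\kappa$. Then $h^\star=(1+\pi/2)/\sqrt\kappa$. Moreover, $H=h^\star$ if and only if $\mathcal M$ has rank one.*

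*(ii) On real hyperbolic space of curvature $-\kappa$ and dimension at least two, $H=h^\star=\Lambda(-\kappa,\kappa)$.*

*(iii) Let $\mathcal M$ be the torus with metric $(a+c\cos v)^2du^2+c^2dv^2$, where $u,v\in\mathbb R/2\pi\mathbb Z$ and $a>(\pi-1)c>0$. If $b_0$ lies on the outer equator $v=0$, then $h^\star\le\pi c<a+c\le H$.*

On every round sphere $S^d$ with $d\ge2$, the rule (3) with $H=(1+\pi/2)/\sqrt\kappa$ is therefore minimax for every design. On higher-rank spaces such as $S^2\times S^2$, the exact crossover curvature is
$$\kappa^\star=\frac{(1+\pi/2)^2}{h^2},$$
and transport is optimal at and *below* it. Part (iii) covers the torus $a=1$, $c=0.45$ of Anonymous (2026). On that surface some designs admit a linear rule that beats every geodesic transport rule for the whole vector.

**How much can transport lose?** The next bound allows arbitrary curvature and observations on the cut locus.

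**Theorem 4 (The price of transport).** *Let $N=\mathcal E_{b_0}$. On every bundle and for every design,*
$$\frac{\Psi}{r}\le\mathcal R^*\le\mathcal R(\hat v_t)\le\Psi,\qquad \mathcal R_G^*\ge\frac{4\Psi}{5r}.$$
*For each $r$, the supremum of $\mathcal R_{\rm tr}/\mathcal R^*$ over rank-$r$ bundles and designs equals $r$. On an oriented rank-two bundle, $\Psi\le(1+t^2/H^2)\,\mathcal R^*$.*

Up to a factor depending only on the rank, the connection thus affects the minimax risk through the single number $H$.

## 5 Related work

The closest work is Anonymous (2026), from which we take the question and the radial model. Their identities, including the version for general fields, compare two given averages. They note that their bound for the aggregation radius is not a minimax lower bound. Das & Snášel (2026) study concentration of transported means and state minimax bounds up to constants for transport-based estimators. Their target is a transported population mean, whereas ours is the value of the field. Singer & Wu (2012) relate transported averaging to the connection Laplacian. Chang, Jiang & Hu (2026) derive bias expansions, uniform rates and confidence tubes for a transported kernel estimator. To our knowledge, no earlier work determines when transport is exactly minimax.

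The statistical tools are classical. Triangular weights for scalar Lipschitz regression go back to Legostaeva & Shiryaev (1971) and Sacks & Ylvisaker (1978). Hardest subfamilies and the duality in Lemma 3 follow Ibragimov & Khas'minskii (1984) and Donoho (1994). The constant $4/5$ is from Donoho, Liu & MacGibbon (1990). The two-point noise in Lemma 2 adapts a device of Hodges & Lehmann (1950), and Proposition 1 is an invariance argument of Hunt–Stein type. Splitting a section into length and direction is familiar from the diamagnetic inequality. Our contribution is the holonomy criterion and its necessity, the sharp geometric constants, and the sharp factor $r$.

## 6 Conclusion

Once the weights are optimized, the optimality of geodesic transport for Lipschitz fields is decided by the inequality $\min(h,H)\le h^\star$.

The result has the following limits. The weights require $L/\sigma$ to be known, and smoother classes are not treated. Outside oriented rank two, the converse concerns one component of the vector. Exact optimality against nonlinear estimators uses the second-moment noise model, whose least favourable noise is uncorrelated but need not be independent, and has a law that varies with the field. Under independent Gaussian noise we prove exact optimality among linear rules, and optimality within a factor $5/4$ among all estimators.

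# Appendix

## A Cone fields, lower bounds, and duality

For a unit vector $\xi\in\mathcal E_{b_0}$, define $h^\star_\xi$ by (2) with $|(\operatorname{Hol}-I)\xi|$ in place of the operator norm. Put $H_\xi=\sup_{V\in\mathcal F_1}\langle V(b_0),\xi\rangle$. Then $h^\star=\inf_\xi h^\star_\xi$ and $H=\sup_\xi H_\xi$.

We use the following observation several times. If $e$ is a locally Lipschitz unit section on $B_t$, then $\nabla_ue\perp e$, so almost everywhere
$$|\nabla_u((t-\rho)e)|^2=d\rho(u)^2+(t-\rho)^2|\nabla_ue|^2. \tag{5}$$
If the right side is at most $\lambda^2|u|^2$, then $(t-\rho)e$, extended by zero, belongs to $\mathcal F_\lambda$. To see this for a path not contained in $B_t$, split it at its first and last points outside $B_t$, where the section vanishes.

**Lemma 1 (Cone fields).** *For $0<t<\infty$ and a unit vector $\xi$, the following are equivalent.*

*(a) $t\le h_\xi^\star$.*

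*(b) The cone $C(b)=(t-\rho(b))_+P_b\xi$ is independent of the choice of minimizing geodesics and belongs to $\mathcal F_1$.*

*(c) Some $V\in\mathcal F_1$ has $V(b_0)=t\xi$ and $V(b)\in\mathbb RP_b\xi$ on a dense subset of $\Omega=B_t\setminus\operatorname{Cut}(b_0)$.*

*In particular, $h^\star_\xi\le H_\xi$.*

*Proof.* For a triangle as in (2), put $f=(t-\rho(b))_+$ and $f'=(t-\rho(b'))_+$. Then
$$|fP_\gamma\xi-f'P_\eta P_{\gamma'}\xi|^2=(f-f')^2+ff'\,|(\operatorname{Hol}-I)\xi|^2 .$$
Statement (b) says that this is at most $d_{\mathcal M}(b,b')^2$ for all triangles; those with $b=b'$ express independence of the geodesic. If $ff'>0$, this bound is exactly the inequality defining $h^\star_\xi$. If $ff'=0$, both hold because $\rho$ is 1-Lipschitz. The admissible $t$ form a closed interval, so (a) and (b) are equivalent. Clearly (b) implies (c).

Assume (c). On $B_t$ we have $|V|\ge t-\rho>0$. Hence $e=V/|V|$ is locally Lipschitz there, with $|\nabla_ue|\le|u|/(t-\rho)$ almost everywhere. The set $\Omega$ is open, connected and of full measure in $B_t$, and $P_b\xi$ is smooth on it. By continuity, $e(b)=P_b\xi$ throughout $\Omega$.

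A minimizing geodesic $\gamma$ from $b_0$ to $b\in B_t$ lies in $\Omega$, except perhaps for its endpoint. So $e(b)=P_\gamma\xi$ for every such $\gamma$. On $\Omega$ the radial derivative of $e$ vanishes. Therefore $|\nabla_ue|\le|u^\perp|/(t-\rho)$, where $u^\perp$ is the part of $u$ orthogonal to $\operatorname{grad}\rho$. Now (5) gives (b). ∎

**Lemma 2 (Lower bound from a subfamily).** *Suppose that $\sum_{j=1}^m\theta_jV_j\in\mathcal F_L$ whenever $|\theta|\le1$. Suppose also that the vectors $QV_j(b_0)$ are orthogonal of norm $A$, and that the vectors $x_j=(V_j(b_i))_i$ are orthogonal of squared norm $E$. Then*
$$\mathcal R^*\ge\frac{A^2}{1+E/(m\sigma^2)},$$
*and $\mathcal R_G^*$ is at least $4/5$ of the right side.*

*Proof.* Draw $\theta$ uniformly from $\{\pm m^{-1/2}\}^m$. If $E=0$, the data under Gaussian noise do not depend on $\theta$, and the Bayes risk is $A^2$.

Otherwise put $s^2=\sigma^2/E$ and $z^2=1/m+s^2$. Given $\theta$, let $Z_j\in\{\pm z\}$ be independent with means $\theta_j$. Their variances equal $s^2$. Let $G$ be an independent centred Gaussian vector with covariance $\sigma^2I$ on the orthogonal complement of the $x_j$. Set $y=\sum_jZ_jx_j+G$. Given $\theta$, the noise $y-\sum_j\theta_jx_j$ has mean zero and covariance $\sigma^2I$, so its law is admitted.

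The posterior mean of $\theta_j$ is $Z_j/(mz^2)$. The Bayes risk, which bounds $\mathcal R^*$ from below, is therefore
$$A^2m\Big(\frac1m-\frac1{m^2z^2}\Big)=\frac{A^2s^2}{1/m+s^2}=\frac{A^2}{1+E/(m\sigma^2)}.$$

Under Gaussian noise, the statistics $\langle y,x_j\rangle/E\sim N(\theta_j,s^2)$ are independent and sufficient. Donoho, Liu & MacGibbon (1990) show that the minimax risk for such a mean in $[-a,a]$ is at least $\frac45a^2s^2/(a^2+s^2)$, and that these risks add over a product of intervals. Take $a=m^{-1/2}$. ∎

**Lemma 3 (The best linear rule for one component).** *Let $L=1$ and $N=\mathbb R\xi$ with $|\xi|=1$, and let the design contain $b_0$. There is a Lipschitz section $U$ such that $\sigma^{-2}\sum_i\langle U(b_i),y_i\rangle\,\xi$ is the unique best linear rule, and*
$$\mathcal R_{\rm lin}=\langle U(b_0),\xi\rangle=\operatorname{Lip}(U)^2+\sigma^{-2}\sum_i|U(b_i)|^2>0. \tag{6}$$

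*Proof.* The rule $\sum_i\langle a_i,y_i\rangle\xi$ has risk $B(a)^2+\sigma^2\sum_i|a_i|^2$, where
$$B(a)=\sup_{V\in\mathcal F_1}\Big\{\langle V(b_0),\xi\rangle-\sum_i\langle a_i,V(b_i)\rangle\Big\}\in[0,\infty].$$
This risk is strictly convex where it is finite. For Lipschitz sections put
$$\mathcal J(U)=2\langle U(b_0),\xi\rangle-\operatorname{Lip}(U)^2-\sigma^{-2}\sum_i|U(b_i)|^2 .$$
If $B(a)<\infty$, then $\langle U(b_0),\xi\rangle\le B(a)\operatorname{Lip}(U)+\sum_i\langle a_i,U(b_i)\rangle$. Completing squares gives $\mathcal J(U)\le\mathcal R_{\rm lin}$ for every $U$.

Since $b_0$ is a design point, $|U(b_0)|$ and $\operatorname{Lip}(U)$ are bounded on $\{\mathcal J\ge0\}$. By Arzelà–Ascoli and lower semicontinuity of $\operatorname{Lip}$, the functional $\mathcal J$ has a maximizer $U$. The maximum is positive, as one sees from a small multiple of a compactly supported smooth section equal to $\xi$ at $b_0$. Stationarity under scaling gives
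$$\mathcal J(U)=\langle U(b_0),\xi\rangle=\operatorname{Lip}(U)^2+\sigma^{-2}\sum_i|U(b_i)|^2 .$$

Put $a_i=U(b_i)/\sigma^2$. For $V\in\mathcal F_1$ and $\epsilon>0$ we have $\mathcal J(U+\epsilon V)\le\mathcal J(U)$ and $\operatorname{Lip}(U+\epsilon V)\le\operatorname{Lip}(U)+\epsilon$. The first-order terms in $\epsilon$ give $B(a)\le\operatorname{Lip}(U)$. So this rule has risk at most $\mathcal J(U)\le\mathcal R_{\rm lin}$. It is therefore optimal, and it is unique by strict convexity. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1 (Exact risk and MSE identity)

*Upper bound.* Put $D=k\sigma^2+L^2S$. Since $tf_i=f_i^2+\rho_if_i$, equation (1) and $t\le h$ give
$$\sum_iw_i=\frac{L^2S+L^2\sum_i\rho_if_i}{D}\le1,$$
with equality if $t=h$. If $t<h$, then $t=H$, and so $|V(b_0)|\le Lt$ on $\mathcal F_L$. We also have $|P_i^{-1}V(b_i)-V(b_0)|\le L\rho_i$. In both cases the bias therefore has norm at most
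$$L\sum_iw_i\rho_i+\Big(1-\sum_iw_i\Big)Lt=L\Big(t-\sum_iw_if_i\Big)=\frac{Ltk\sigma^2}{D}=:\mu .$$
The variance is $k\sigma^2\sum_iw_i^2=k\sigma^2L^4t^2S/D^2$. Adding $\mu^2$ gives $L^2t^2k\sigma^2/D=\Psi$.

*Lower bound.* Suppose $t\le h^\star$. By Lemma 1, $\sum_j\theta_jV_j\in\mathcal F_L$ for $|\theta|\le1$. Lemma 2 with $m=k$, $A=Lt$ and $E=L^2S$ gives $\mathcal R^*\ge\Psi$ and $\mathcal R_G^*\ge\frac45\Psi$.

*The identity.* The bias of $\hat v_W$ at $V_j$ is $-\mu\xi_j+L\sum_if_i\Delta_i\xi_j$. Its squared norm, averaged over $j$, is
$$\mu^2-\frac{2\mu L}{k}\sum_if_i\operatorname{tr}(\Delta_iQ)+\frac{L^2}{k}\Big\|\sum_if_i\Delta_iQ\Big\|_F^2 .$$
The variance is
$$k\sigma^2\sum_iw_i^2+2\sigma^2\sum_iw_i\operatorname{tr}(\Delta_iQ)+\sigma^2\sum_i\|\Delta_i\|_F^2 .$$
The trace terms cancel because $\mu Lf_i/k=\sigma^2w_i$. What remains is (4). ∎

### B.2 Proof of Theorem 2 (Converse)

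Dividing the data by $L$, we may take $L=1$. Fix a unit vector $\xi$.

**Claim.** *If $\mathcal R_{\rm lin}=\mathcal R_{\rm tr}$ for $N=\mathbb R\xi$ and all designs of bandwidth $h$, then $\min(h,H_\xi)\le h_\xi^\star$.*

Suppose not. Put $t_0=h^\star_\xi$. This is positive by Proposition 2(i), whose proof does not use Theorem 2. Choose $t_1$ with $t_0<t_1<\min(h,H_\xi)$, and fix $c\in(0,1)$.

*Step 1: a tall field with a steep tip.* We construct $V\in\mathcal F_1$ such that
$$\langle V(b),P_b\xi\rangle=t_1-c\rho(b)\quad\text{for all }b\text{ near }b_0. \tag{7}$$
Since $t_1<H_\xi$, there is a section $V_0$ with $\operatorname{Lip}(V_0)<1$ and $\langle V_0(b_0),\xi\rangle=t_1$. Choose $c'<1$ larger than both $c$ and $\operatorname{Lip}(V_0)$.

Near $b_0$ define $C(b)=P_b\big(V_0(b_0)-c\rho(b)\xi\big)$. The covariant derivative of $b\mapsto P_b$ vanishes at $b_0$. Hence $|\nabla_uC|\le c'|u|$ on a small punctured normal ball $B_\epsilon\setminus\{b_0\}$. Also $|C-V_0|\le2\rho$.

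Because $\int_0^\epsilon ds/s=\infty$, there is a Lipschitz function $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes beyond $\epsilon/2$, and satisfies $|\chi'(s)|\le(1-c')/(2s)$. Set $V=V_0+\chi(\rho)(C-V_0)$. Its covariant derivative has norm at most $c'+2\rho|\chi'(\rho)|\le1$, and (7) holds.

*Step 2: a sequence of designs.* Choose a point $p\notin\operatorname{Cut}(b_0)$ at which (7) holds, with $\delta=\rho(p)\in(0,t_0)$. Let $q_1=b_0,q_2,\dots$ be dense in $B_h\setminus\operatorname{Cut}(b_0)$. The $m$-th design consists of $m^2$ copies of $p$ together with $q_1,\dots,q_m$. Give it the noise level $\sigma_m^2=\sum_i\rho_i(h-\rho_i)_+$. Its bandwidth is then exactly $h$, and
$$\sigma_m^2/m^2\to\nu:=\delta(h-\delta).$$
Write $R_m$ for the common value of $\mathcal R_{\rm lin}$ and $\mathcal R_{\rm tr}$ on this design.

Put $x_i=\langle V(b_i),P_i\xi\rangle$. By Cauchy–Schwarz, the MSE at $V$ of a transport rule with any weights $w_i$ satisfies
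$$\Big(t_1-\sum_iw_ix_i\Big)^2+\sigma_m^2\sum_iw_i^2\ge\frac{t_1^2}{1+\sigma_m^{-2}\sum_ix_i^2}.$$
Since $V$ is bounded on $B_h$, the $m$ points $q_j$ contribute nothing in the limit, and
$$\limsup_m\frac1{R_m}\le\frac1{t_1^2}+\frac{(1-c\delta/t_1)^2}{\nu}. \tag{8}$$

*Step 3: optimality of transport forces a cone.* The risk of a transport rule is lower semicontinuous and coercive in its weights, so $\mathcal R_{\rm tr}$ is attained. The unique best linear rule is therefore a transport rule. Hence the section $U_m$ of Lemma 3 satisfies $U_m(b_i)\in\mathbb RP_i\xi$ at every design point.

Put $\tilde U_m=U_m/R_m$ and $s_m=\operatorname{Lip}(\tilde U_m)$. By (6), $\tilde U_m(b_0)=\xi$ and
$$\frac1{R_m}=s_m^2+\sigma_m^{-2}\sum_i|\tilde U_m(b_i)|^2\ge s_m^2+\frac{m^2}{\sigma_m^2}(1-s_m\delta)_+^2. \tag{9}$$
By (8), the $s_m$ are bounded. Along a subsequence, $s_m\to s$ and $\tilde U_m\to\tilde U$ locally uniformly. The limit satisfies $\operatorname{Lip}(\tilde U)\le s$, $\tilde U(b_0)=\xi$, and $\tilde U(q_j)\in\mathbb RP_{q_j}\xi$ for all $j$.

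Apply Lemma 1(c) to $\min(h,1/s)\,\tilde U$, with $1/0=\infty$. It gives $\min(h,1/s)\le t_0$. Since $h>t_0$, we get $s\ge1/t_0$.

*Step 4: contradiction.* The convex function $x\mapsto x^2+(1-x\delta)_+^2/\nu$ has its minimum at $x=1/h$, and $1/h<1/t_0\le s$. So (8) and (9) imply
$$\frac1{t_0^2}+\frac{(1-\delta/t_0)^2}{\nu}\le\frac1{t_1^2}+\frac{(1-c\delta/t_1)^2}{\nu}.$$
Subtract $1/\nu$ from both sides, let $\delta\to0$, and then let $c\to1$. The result is
$$\Big(\frac1{t_0}-\frac1h\Big)^2\le\Big(\frac1{t_1}-\frac1h\Big)^2 .$$
This contradicts $t_0<t_1<h$ and proves the claim.

*From directions to the whole fibre.* Suppose that $\mathcal R_{\rm lin}=\mathcal R_{\rm tr}$ for all lines and all designs of bandwidth $h$. Put $g(\xi)=\min(h,H_\xi)$. By the claim and Lemma 1, the cone of height $g(\xi)$ in direction $\xi$ lies in $\mathcal F_1$. Hence
$$g(\xi')\ge g(\xi)\langle\xi,\xi'\rangle\qquad\text{for all unit vectors }\xi,\xi' .$$
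If $r\ge2$, join any two unit vectors by a great-circle arc of length $\theta$ and divide it into $m$ equal parts. For large $m$ this gives $g(\xi')\ge g(\xi)\cos^m(\theta/m)$, and the last factor tends to one. So $g$ is constant. If $r=1$, it is constant because $g(-\xi)=g(\xi)$.

The constant value is $\sup g=\min(h,H)$. Therefore $\min(h,H)\le\inf_\xi h^\star_\xi=h^\star$. This is the contrapositive of the first assertion.

*Oriented rank two.* Take the line $\mathbb R\xi$ and the design just obtained, and write its noise variance as $2\sigma^2$. By (1), the same points with variance $\sigma^2$ and $k=2$ also have bandwidth $h$. To a component rule $(a_i)$ associate the maps
$$W_iy=\langle y,a_i\rangle\xi+\langle y,Ja_i\rangle J\xi .$$
They commute with $J$, and $\mathcal F_1$ is invariant under $e^{\theta J}$. So the set of bias vectors of $\hat v_W$ is rotation invariant, and the supremum of their norms is $B(a)$. Also $\|W_i\|_F^2=2|a_i|^2$.

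The whole-vector risk of $\hat v_W$ at variance $\sigma^2$ thus equals the component risk of $(a_i)$ at variance $2\sigma^2$. The choice $a_i=w_iP_i\xi$ gives $W_i=w_iP_i^{-1}$, so the transport rules of the two problems correspond. The strict inequality carries over. ∎

### B.3 Proof of Proposition 1 (Reweighted transport)

Condition on the locations. The direction-averaged MSE of $\hat v_{\rm prod}$ is
$$\frac{|v^\star|^2}{r}\Big\|\frac1n\sum_i\Phi(b_i)-I\Big\|_F^2+\frac{\sigma^2}{n^2}\sum_i\|\Phi(b_i)\|_F^2 .$$
The same formula holds for $\hat v_\varphi$ with $\varphi I$ in place of $\Phi$. Scalar and traceless matrices are orthogonal, so subtracting and taking expectations proves the identity.

On the sphere, rotational symmetry makes both MSEs independent of the direction of $v^\star$. If $u$ is the initial direction of the geodesic to $b$, then $\Phi=I-(1-\cos(\sqrt\kappa\rho))uu^\top$. Hence
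$$\Phi^\circ=-(1-\cos(\sqrt\kappa\rho))\,(uu^\top-I/2).$$
So $\mathbb E\Phi^\circ=0$ and $\mathbb E\|\Phi^\circ\|_F^2=\beta/2$. Independence of the locations gives the stated value. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 2 (Sharp comparison)

(i) Fix a unit vector $\xi$ and put $e(b)=P_b\xi$ on $B_\ell$. Let $\gamma$ be the unit-speed radial geodesic to $b$, of length $s<\min(\ell,\Lambda)$, and let $u\perp\dot\gamma(s)$. Let $Y$ be the Jacobi field with $Y(0)=0$ and $Y(s)=u$.

The section $e$ is parallel along every radial geodesic. Commuting derivatives in a radial variation gives $\nabla_{\dot\gamma}\nabla_Ye=F^\nabla(\dot\gamma,Y)e$. Thus, in a parallel frame along $\gamma$,
$$\nabla_ue=\int_0^sF^\nabla(\dot\gamma(q),Y(q))\,e(\gamma(q))\,dq. \tag{10}$$
By Rauch comparison, $|Y(q)|/\operatorname{sn}_K(q)$ is nondecreasing on $(0,s]$. Therefore $|\nabla_ue|\le\kappa T_K(s)|u|$.

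For $t=\min(\ell,\Lambda)$, the definition of $\Lambda$ gives $(t-s)\kappa T_K(s)\le1$. By (5), the cone of height $t$ lies in $\mathcal F_1$, and Lemma 1 gives $h^\star_\xi\ge t$. For later use, note that this bound on $h^\star_\xi$ needs only $|F^\nabla(X,Y)P_b\xi|\le\kappa$ for orthonormal $X,Y$.

(ii) The injectivity radius is at least $\Lambda$, so (i) gives $h^\star\ge\Lambda$. Let $V\in\mathcal F_1$. In polar coordinates $(s,\theta)$ write $V=z(s,\theta)e$, where $z$ is complex and $\mathrm i$ acts as $J$. By (10), $\nabla_\theta e=\pm\mathrm i\kappa T_K(s)\operatorname{sn}_K(s)\,e$. The Lipschitz bound along the circle of radius $s$ reads
$$|\partial_\theta z\pm\mathrm i\kappa T_K(s)\operatorname{sn}_K(s)\,z|\le\operatorname{sn}_K(s)$$
for almost every $\theta$. Averaging over $\theta$ removes $\partial_\theta z$. So the circular mean of $z$ has modulus at most $1/(\kappa T_K(s))$.

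The Lipschitz bound along rays shows that this mean differs from the value of $z$ at $b_0$ by at most $s$. Hence $|V(b_0)|\le s+1/(\kappa T_K(s))$ for every admissible $s$. This gives $H\le\Lambda$, and $h^\star\le H$ completes the proof. ∎

### C.2 Proof of Theorem 3 (Tangent bundles)

We begin with a restriction argument. Suppose that $\xi$ is tangent to a complete, totally geodesic, immersed surface $\Sigma$ of constant curvature $K=\pm\kappa$. Then $T\Sigma$ is parallel along $\Sigma$. So the tangential part of any $V\in\mathcal F_1$ is a 1-Lipschitz tangent field on $\Sigma$. Proposition 2(ii), applied on the universal cover of $\Sigma$, gives
$$H_\xi\le\Lambda(K,\kappa). \tag{11}$$

(i) Write $R$ for the curvature tensor, and $\kappa(\xi)$ for the largest sectional curvature of a plane containing $\xi$. We use four standard facts about simply connected compact symmetric spaces. The first three are in Helgason (1978), and the last is due to Crittenden (1962).

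1. The tensor $R$ is parallel, and the curvature operator on bivectors is positive semidefinite.
2. The isotropy group moves any tangent vector into a fixed maximal abelian subspace $\mathfrak a$, whose dimension is the rank. For a unit vector $\xi\in\mathfrak a$, we have $\kappa(\xi)=\max_\alpha\alpha(\xi)^2$ over the finitely many restricted roots.
3. Every $R$-invariant tangent subspace is tangent to a complete, totally geodesic, immersed submanifold, which is again symmetric.
4. The cut locus equals the first conjugate locus. By Rauch comparison, $\operatorname{inj}(b_0)\ge\pi/\sqrt\kappa$.

By fact 1, $\kappa(P_b\xi)=\kappa(\xi)$, and Cauchy–Schwarz for the curvature operator gives $|R(X,Y)P_b\xi|\le\sqrt{\kappa\,\kappa(\xi)}$ for orthonormal $X,Y$. Fact 4 and the proof of Proposition 2(i) then yield
$$h^\star_\xi\ge\Lambda(\kappa,\kappa')\quad\text{for every positive }\kappa'\ge\sqrt{\kappa\,\kappa(\xi)}. \tag{12}$$
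In particular, $h^\star\ge\Lambda(\kappa,\kappa)$.

Suppose $\kappa(\xi)=\kappa$, and choose a unit vector $Z\perp\xi$ spanning with $\xi$ a plane of curvature $\kappa$. Maximality gives $R(Z,\xi)\xi=\kappa Z$ and $R(\xi,Z)Z=\kappa\xi$, so this plane is $R$-invariant. Fact 3 and (11) give $H_\xi\le\Lambda(\kappa,\kappa)$. Some $\xi$ has this property, and $h^\star\le h^\star_\xi\le H_\xi$. Hence $h^\star=\Lambda(\kappa,\kappa)$.

In rank one, fact 2 gives $\kappa(\xi)=\kappa$ for every unit vector $\xi$, so $H=h^\star$.

In higher rank, choose a unit vector $\xi\in\mathfrak a$ that is proportional to no root. Then $\kappa(\xi)<\max_\alpha|\alpha|^2=\kappa$, so (12) applies with some $\kappa'<\kappa$. Now
$$\sqrt\kappa\,\Lambda(\kappa,\kappa')=\min_{0<s\le\pi}\Big\{s+\frac{\kappa}{\kappa'}\cot\frac s2\Big\}.$$
For $s<\pi$ the expression exceeds $s+\cot(s/2)\ge1+\pi/2$. At $s=\pi$ it equals $\pi>1+\pi/2$. Thus $H\ge h^\star_\xi>h^\star$.

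(ii) Proposition 2(i) gives $h^\star\ge\Lambda(-\kappa,\kappa)$. Every vector is tangent to a totally geodesic hyperbolic plane, so (11) gives $H\le\Lambda(-\kappa,\kappa)$.

(iii) Take $b_0=(0,0)$. The Killing field $\partial_u$ satisfies $\nabla_X\partial_u=\pm(\sin v)JX$. It therefore belongs to $\mathcal F_1$, and $H\ge a+c$.

Let $b=(\epsilon,\pi)$ with $\epsilon>0$ small, and let $\gamma$ be a minimizing geodesic from $b_0$ to $b$. Its image $\bar\gamma$ under the reflection $v\mapsto-v$ is another one. Write $e_u=\partial_u/|\partial_u|$.

Suppose that $P_\gamma=P_{\bar\gamma}$. Then $P_\gamma e_u(b_0)$ is fixed by the reflection, so it equals $\pm e_u(b)$. Transport preserves the inner product with $\dot\gamma$, so $|\langle e_u,\dot\gamma\rangle|$ has the same value at both ends. On the other hand, $\langle\partial_u,\dot\gamma\rangle$ is a constant $C$ along $\gamma$, and $C\ne0$ because $u$ changes. The two end values are $|C|/(a+c)$ and $|C|/(a-c)$, a contradiction.

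Thus the degenerate triangle formed by $\gamma$ and $\bar\gamma$ has $\operatorname{Hol}\ne I$. Inequality (2) with $b'=b$ forces $h^\star\le\rho(b)\le\pi c+(a-c)\epsilon$. Letting $\epsilon\to0$ gives $h^\star\le\pi c$. ∎

### C.3 Proof of Theorem 4 (The price of transport)

The upper bound is part of Theorem 1.

*Lower bounds.* Fix a finite $H'\in[t,H]$. There is $V_0\in\mathcal F_1$ with $|V_0(b_0)|=H'$, because a finite $H$ is attained by Arzelà–Ascoli. On $B_t$ we have $|V_0|\ge H'-\rho>0$. So the unit section $e=V_0/|V_0|$ satisfies
$$(t-\rho)|\nabla_ue|\le\frac{t-\rho}{H'-\rho}\,|u|\le\frac t{H'}\,|u| .$$
Put $\lambda^2=1+t^2/H'^2$ if $r\ge2$. If $r=1$, then $\nabla e=0$ and we put $\lambda=1$. In both cases $\lambda^2\le r$, and (5) gives
$$V:=\frac L\lambda\,(t-\rho)_+\,e\in\mathcal F_L .$$
Lemma 2 with $m=1$, $A=Lt/\lambda$ and $E=L^2S/\lambda^2$ gives
$$\mathcal R^*\ge\frac{L^2t^2}{\lambda^2+L^2S/\sigma^2}\ge\frac{L^2t^2}{r+L^2S/\sigma^2}=\frac\Psi r,$$
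and also $\mathcal R_G^*\ge4\Psi/(5r)$.

On an oriented rank-two bundle, apply Lemma 2 to the pair $V,JV$ instead:
$$\mathcal R^*\ge\frac{L^2t^2}{\lambda^2+L^2S/(2\sigma^2)}\ge\frac{\Psi}{\lambda^2}.$$
Letting $H'\to H$ gives the stated bound.

*Sharpness.* Take a circle of length $4\ell$ and the flat rank-$r$ bundle with holonomy $\operatorname{diag}(1,-1,\dots,-1)$. Observe one point at distance $\ell$ from $b_0$.

The class $\mathcal F_L$ contains parallel sections of arbitrary size. A transport rule with finite risk must therefore have weight one, so $\mathcal R_{\rm tr}\ge r\sigma^2$.

The Lipschitz bound once around the circle shows that the last $r-1$ coordinates of $V(b_0)$ have joint norm at most $2L\ell$. The rule that transports the first coordinate and sets the others to zero thus has risk at most $\sigma^2+5L^2\ell^2$. Hence
$$\frac{\mathcal R_{\rm tr}}{\mathcal R^*}\ge\frac{r\sigma^2}{\sigma^2+5L^2\ell^2},$$
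which tends to $r$ as $\ell\to0$. ∎
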